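\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Replications Required by Empirical Likelihood ABC]{On the Number of Replications Required by Empirical Likelihood ABC with Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The empirical likelihood ABC method of Chaudhuri, Ghosh, Nott and Pham returns a positive likelihood only if the observed summary lies inside the convex hull of the simulated summaries. We study the number $m$ of simulations which this requires when the summaries are the first $r<2n$ raw moments of $n$ observations. For independent data from a bounded unimodal density with a finite moment of some positive order, we show that
\[
\log m=-\tfrac12\textstyle\sum_j\log(1-h_j)+O(r\log n)
\]
is necessary and sufficient at the true parameter, where $h_j$ are the leverages of the observed data in a polynomial regression with $\lfloor r/2\rfloor$ coefficients. The lower bound also applies to the total cost of any adaptive search over a model with uniformly bounded conditional densities. The formula gives sharp, super-exponential thresholds. For normal data and $\log^2n\ll r\ll n$ the threshold for $\log m$ is $r^2/\{16\log(n/r)\}$. For Student's $t$ or Pareto data with tail index $\alpha$ and $\log n\ll r\ll n$ it is $r^2/(8\alpha)$. For Pareto data the lower bound at the true parameter persists however fast $n/r$ grows with $r$.
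\end{abstract}

\maketitle

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, inference is usually based on a comparison of observed and simulated summary statistics. Classical approximate Bayesian computation (ABC) makes the comparison through a kernel, and the synthetic likelihood \citep{wood} through a normal approximation. Empirical likelihood \citep{owen} needs neither. It was brought to this setting by \citet{mpr}, whose method requires analytic estimating equations. \citet{cgnp} removed this requirement; see also \citet{cgp}. Their \emph{abcEl} method simulates $m$ summaries at a parameter value and reweights them so that their mean equals the observed summary.

Such weights exist only when the observed summary is in the convex hull of the simulated ones. The proof of posterior consistency in \citet{cgnp} starts from this event, with the number $r$ of summaries held fixed. Their bounds on $m$, which build on \citet{gc}, are for $r=1$, and suggest that a power of the sample size $n$ is enough. The first generic summaries they propose, and use in their normal example, are the raw sample moments. It is natural to ask how far these results extend when more moments are used.

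In ordinary empirical likelihood the hull has to contain the population mean, and the effect of dimension on this event has been studied by \citet{tsao} and \citet{hmv}. Here it has to contain an independent draw. For Gaussian vectors \citet{kz} give the probability exactly. In general the problem is governed by half-space depth \citep{dfm,hlo}, and thresholds have been studied for log-concave laws by \citet{bgp}. The scale of $\log m$ in that work is the mean of the Cram\'er transform, which lies between constant multiples of $r$ and $r\log r$ \citep[Lemma 8.3]{pafis}. These results do not give the depth of a long vector of sample moments, and we know of no earlier threshold for it.

In this article we show that, for independent data from a bounded unimodal density with some finite moment, the required number of replications is
\[
\prod_{j=1}^n(1-h_j)^{-1/2}
\]
up to a factor $n^{O(r)}$. The $h_j$ are polynomial regression leverages, so the product can be computed before anything is simulated. Its logarithm is asymptotic to $r^2/\{16\log(n/r)\}$ for normal data when $\log^2n\ll r\ll n$, and to $r^2/(8\alpha)$ for power tails of index $\alpha$ when $\log n\ll r\ll n$. In these ranges the factor $n^{O(r)}$ is negligible on the logarithmic scale, and the thresholds are sharp.

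The cause is that high order moments fix the outlying observations with exponential accuracy, and some simulated data set has to reproduce many of them at once. The first half of this statement is familiar in approximation theory, from the growth of polynomials which are bounded on a discrete set and the location of their zeros \citep{cr,rakhmanov,kuijlaars}. Leverages have been used to detect outliers through the empirical Christoffel function \citep{lp}. Our upper bound uses Hermite interpolation, a classical tool for moment problems \citep[see e.g.][]{wy}, and a union bound of the kind used in sample compression \citep{fw}. Our contributions are the two-sided relation between depth and leverage, and its evaluation.

Section 2 sets up the problem. Section 3 gives the lower and upper bounds, Section 4 evaluates them in three examples, and Section 5 discusses their scope. The proofs are in the Appendix.

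\section{ABC Empirical Likelihood with Moment Constraints}

\subsection{The Feasibility Problem}
Let $x=(x_1,\ldots,x_n)$ be distinct real observations, and let
\[
g(x)=\Big(\frac1n\sum_{j=1}^nx_j,\ \frac1n\sum_{j=1}^nx_j^2,\ \ldots,\ \frac1n\sum_{j=1}^nx_j^r\Big)^T.
\]
For a parameter value $\theta$, draw independent data sets $X_1(\theta),\ldots,X_m(\theta)\in\mathbb R^n$ from the model. The abcEl posterior is proportional to the product of the prior, an entropy factor and
\begin{equation}\label{eq:el}
l_m(\theta)=\max\Big\{\prod_{i=1}^mw_i^{1/m}:\ w_i\ge0,\ \sum_{i=1}^mw_i=1,\ \sum_{i=1}^mw_ig(X_i(\theta))=g(x)\Big\}.
\end{equation}
If the constraints are infeasible, $l_m(\theta)$ and the posterior are set to zero, so the entropy factor plays no part below. If $g(x)$ is in the interior of the convex hull of the simulated summaries, then $l_m(\theta)>0$.

A data set $Y=(Y_1,\ldots,Y_n)$ has its summary in a given closed half-space with $g(x)$ on the boundary if and only if the event
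\begin{equation}\label{eq:half}
\mathcal A(P)=\Big\{\sum_{l=1}^nP(Y_l)\ge\sum_{l=1}^nP(x_l)\Big\}
\end{equation}
occurs, for a corresponding non-constant polynomial $P$ of degree at most $r$. Feasibility requires that for each such $P$ some replicate satisfies \eqref{eq:half}. When $r\ge2n$, the choice $P(y)=-\prod_j(y-x_j)^2$ shows that a continuous model is almost surely infeasible for every $m$. From now on,
\[
2\le r\le 2n-1\qquad\text{and}\qquad d=\lfloor r/2\rfloor .
\]

\subsection{Leverages of the Observed Data}
Put $v(y)=(1,y,\ldots,y^{d-1})^T$, and define
\[
h_j=v(x_j)^T\Big\{\sum_{l=1}^nv(x_l)v(x_l)^T\Big\}^{-1}v(x_j),\qquad
\Lambda=-\frac12\sum_{j=1}^n\log(1-h_j).
\]
These quantities are unchanged by affine transformations of the data. We have $0<h_j<1$ and $\sum_jh_j=d$. By the leave-one-out formula of least squares,
\begin{equation}\label{eq:eps}
\varepsilon_j^2:=\min\Big\{\sum_{l\ne j}Q(x_l)^2:\ \deg Q<d,\ Q(x_j)=1\Big\}=\frac{1-h_j}{h_j}.
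\end{equation}
A small $\varepsilon_j$ will be seen to measure the accuracy with which the moments fix $x_j$. At most $2d$ indices have $\varepsilon_j<1$. Considering $h_j>1/2$ and $h_j\le1/2$ separately, we get $0\le-\frac12\log(1-h_j)-\log^+(1/\varepsilon_j)\le h_j$. Hence
\begin{equation}\label{eq:sum}
\Lambda-d\le\sum_{j=1}^n\log^+(1/\varepsilon_j)\le\Lambda .
\end{equation}

\section{Bounds on the Required Number of Replications}

The number $r$ may depend on $n$. An event holds with high probability if its probability tends to one as $n\to\infty$. We use the following assumptions, in which $A\ge1$ is a constant.

\begin{itemize}
\item[(A1)] (Separation) For all $i\ne j$, $n^{-A}\le|x_i-x_j|\le n^A$.
\item[(A2)] (Bounded simulator) For every $\theta$, each coordinate of a simulated data set has a conditional density, given the preceding coordinates, which is bounded by $n^A$.
\item[(A3)] (True model) The observations, and the coordinates of the replicates at $\theta_o$, are i.i.d.\ from a fixed bounded unimodal density $f$, which has a finite absolute moment of some positive order.
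\end{itemize}

Assumption (A2) allows mis-specified models and dependent data. For example, it holds for a Gaussian ARCH(1) model whose intercept is bounded away from zero. Assumption (A3) implies that (A1) holds with high probability when $A$ is large enough.

\subsection{The Lower Bound}
One half-space serves for all parameter values.

\begin{lemma}\label{lem:low}
Assume (A1) and (A2). There are $C$ and $n_0$, depending only on $A$, with the following property. For $n\ge n_0$ there is a polynomial $P$ of degree at most $r$ such that, for every $\theta$,
\[
{\Pr}_\theta\{\mathcal A(P)\mid x\}\le\exp(-\Lambda+Cr\log n).
\]
\end{lemma}

A union bound now controls the cost of a whole Markov chain or sequential sampler, even if it pools its simulations.

\begin{theorem}\label{thm:low}
Assume (A1), (A2) and $n\ge n_0$. Suppose $T$ data sets are simulated, each with fresh randomness, at parameter values which may depend on $x$ and on all earlier simulations. Given $x$, the probability that the convex hull of the $T$ summaries contains $g(x)$ is at most $T\exp(-\Lambda+Cr\log n)$.
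\end{theorem}

Outside this event, every value of \eqref{eq:el} computed during the run is zero.

\subsection{The Upper Bound}
At the true parameter no half-space is much less likely than the one in Lemma \ref{lem:low}.

\begin{lemma}\label{lem:up}
Under (A3) there is a constant $C$, depending only on $f$, such that with high probability
\[
\inf_{\deg P\le r}{\Pr}_{\theta_o}\{\mathcal A(P)\mid x\}\ge\exp(-\Lambda-Cr\log n).
\]
\end{lemma}

\begin{theorem}\label{thm:up}
Under (A3) there is a constant $C$, depending only on $f$, such that with high probability the observed data satisfy
\[
\Pr\{l_m(\theta_o)>0\mid x\}\ge1-e^{-n}\qquad\text{for all } m\ge\exp(\Lambda+Cr\log n).
\]
\end{theorem}

\subsection{Behaviour of the Leverages with Growing Sample Size}
For a finite set $B$ of at least $d$ real numbers, let
\[
D(B)=\log\det\sum_{y\in B}v(y)v(y)^T .
\]
Let $e_N$ be the expectation of $D$ for a sample of size $N$ from $f$, with $d$ held at the value it has for sample size $n$. Deleting $x_j$ from the data lowers $D$ by $-\log(1-h_j)$. Thus $2\Lambda$ acts as the derivative of $e_N$ with respect to $\log N$.

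\begin{lemma}\label{lem:diff}
Assume (A3), $\limsup d/n<1$ and $\tau_n/(d\log n)\to\infty$. Suppose that
\[
(e_{\lfloor\lambda n\rfloor}-e_n)/\tau_n\longrightarrow\Psi(\lambda)
\]
for all $\lambda$ in a neighbourhood of $1$, where $\Psi$ is differentiable at $1$. Then $2\Lambda/\tau_n\to\Psi'(1)$ in probability.
\end{lemma}

\section{Illustrative Examples}

We say that $t_n$ is the \emph{feasibility threshold} if for every $\kappa>0$ both of the following hold.
\begin{itemize}
\item[(i)] For any model satisfying (A2), and any run as in Theorem \ref{thm:low} with $\log T\le(1-\kappa)t_n$, with high probability $g(x)$ is outside the convex hull of all the simulated summaries.
\item[(ii)] If $\log m\ge(1+\kappa)t_n$, then $l_m(\theta_o)>0$ with high probability.
\end{itemize}
Under (A3), Theorems \ref{thm:low} and \ref{thm:up} give (i) and (ii) whenever $t_n/(r\log n)\to\infty$ and $\Lambda/t_n\to1$ in probability.

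\subsection{Normal distribution}
This is the first example of \citet{cgnp}.

\begin{theorem}\label{thm:normal}
Assume (A3) with $f$ normal. If $r/\log^2n\to\infty$ and $r/n\to0$, the feasibility threshold is
\[
t_n=\frac{r^2}{16\log(n/r)}.
\]
\end{theorem}

The constant comes from scaling. Multiplying the data by $s$ adds $d(d-1)\log s$ to $D$. Near the upper and lower $d/n$ quantiles, multiplying the sample size by $\lambda$ has the same effect as taking $\log s=\log\lambda/\{2\log(n/d)\}$. The proof shows that the rest of the sample has a negligible effect on this comparison.

For one standard normal summary, \citet[Section 3.2]{cgnp} obtain a range for $m$ which runs from a power of $n$ up to $e^{n/2}$. With $r\sim3(n\log n)^{1/2}$ moments the threshold is $9n/8$, so every $m$ in that range is too small.

\subsection{Distributions with power tails}
Say that $f$ has \emph{tail index} $\alpha>0$ if, possibly after a translation, one of the following holds:
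\begin{itemize}
\item $|y|^{1+\alpha}f(y)$ has positive finite limits at both $+\infty$ and $-\infty$; or
\item $f$ is supported and non-increasing on $[0,\infty)$, and $y^{1+\alpha}f(y)$ has a positive finite limit at $+\infty$.
\end{itemize}
This includes Student's $t$ with $\alpha$ degrees of freedom, and the generalised Pareto distribution with shape $1/\alpha$.

\begin{theorem}\label{thm:power}
(a) Assume (A3), where $f$ has tail index $\alpha$. If $r/\log n\to\infty$ and $r/n\to0$, the feasibility threshold is
\[
t_n=\frac{r^2}{8\alpha}.
\]
(b) Assume (A3), where $f$ is generalised Pareto with shape $1/\alpha>0$. If $r\to\infty$, $n/r\to\infty$ and $\log m\le(1-\kappa)r^2/(8\alpha)$ for a fixed $\kappa>0$, then $l_m(\theta_o)=0$ with high probability.
\end{theorem}

Part (b) puts no upper limit on $n$. It therefore applies in the usual regime, where $n\to\infty$ first and $r$ is then taken large.

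\subsection{Uniform distribution}
The effect is also present for bounded data.

\begin{theorem}\label{thm:unif}
Assume (A3) with $f$ uniform on an interval. If $r/(2n)\to c\in(0,1)$, the feasibility threshold is
\[
t_n=\frac{n^2}{2}\left\{(1+c)\log(1+c)+(1-c)\log(1-c)-c^2\right\}.
\]
\end{theorem}

\section{Discussion}

The cost of empirical likelihood ABC depends on the kind of summaries as well as on their number. Another generic choice in \citet{cgnp} is a vector of $r$ up-crossing proportions. It takes at most $(n+1)^r$ values. Hence $(n+1)^{r+2}$ replicates at $\theta_o$ contain an exact copy of the observed summary with high probability, and the constraints are then feasible. In the examples of Section 4, raw moments need more than $n^{Cr}$ replicates for every $C$, throughout the ranges where we found the threshold.

The lower bound uses only the non-negativity of the weights. It applies equally to exponential tilting and to any power of \eqref{eq:el}. It does not apply to methods which allow negative weights, add pseudo-observations or relax the constraints.

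Our results have two limitations. First, Theorem \ref{thm:up} concerns positivity of the likelihood at $\theta_o$, and says nothing about the accuracy of the posterior. Second, the remainder $r\log n$ hides the behaviour for small $r$. In particular, the results do not explain the simulations with $r\le4$ in \citet{cgnp}, and we have not proved an upper bound matching Theorem \ref{thm:power}(b) when $r=O(\log n)$. It would be of interest to locate, for normal data, the value of $r$ at which the quadratic term first becomes dominant.

\appendix
\section*{Appendix}

Constants $C$ and $c_0>0$ may change from line to line. They do not depend on $n$ or $r$, and $n$ is taken large. We use three classical inequalities for a real polynomial $P$ of degree at most $k$ and a compact interval $J$ \citep{be}.
\begin{itemize}
\item (Markov) $\max_J|P'|\le2k^2|J|^{-1}\max_J|P|$.
\item (Remez) If $|P|\le1$ on a subset of $J$ of measure at least $(1-\delta)|J|$, where $0<\delta<1$, then $\max_J|P|\le\{(1+\sqrt\delta)/(1-\sqrt\delta)\}^k$.
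\item (Chebyshev) $|P(y)|\le(2|y|/b)^k\max_{[-b,b]}|P|$ for $|y|\ge b$.
\end{itemize}
Lagrange interpolation at $d$ observations other than $x_j$ also gives
\begin{equation}\label{eq:crude}
\frac1{\varepsilon_j}\le\sqrt d\,\Big(\frac{\max_{i\ne l}|x_i-x_l|}{\min_{i\ne l}|x_i-x_l|}\Big)^{d-1}.
\end{equation}

\bigskip
\noindent{\it Proof of Lemma \ref{lem:low}.}
Let $Q_j$ attain the minimum in \eqref{eq:eps}. Every complex zero $\zeta$ of $Q_j$ satisfies $|\zeta-x_j|\ge n^{-A}/2$. Otherwise $|x_j-\zeta|<|x_l-\zeta|$ for all $l\ne j$, and the real part of $Q_j(y)(x_j-\zeta)/(y-\zeta)$ would give a smaller value in \eqref{eq:eps}. Factorising $Q_j$, we get
\begin{equation}\label{eq:flat}
|Q_j(y)|\le(1+2n^A|y-x_j|)^d .
\end{equation}
Define
\[
\beta_j=\log(1/\varepsilon_j)-(2A+6)\log n,\qquad
\delta_j=n^{A+1}\varepsilon_j=n^{-A-5}e^{-\beta_j},
\]
and $I=\{j:\beta_j>0\}$. By \eqref{eq:crude}, $\beta_j\le n^2$. The windows $[x_j-\delta_j,x_j+\delta_j]$, $j\in I$, are disjoint. Set
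\begin{equation}\label{eq:P}
P(y)=\sum_{j\in I}\beta_jQ_j(y)^2\Big\{1-\frac{(y-x_j)^2}{\delta_j^2}\Big\},
\end{equation}
which has degree at most $2d\le r$. Since
\begin{equation}\label{eq:leak}
\sum_{l\ne j}Q_j(x_l)^2(x_l-x_j)^2\le n^{2A}\varepsilon_j^2=n^{-2}\delta_j^2,
\end{equation}
it follows from \eqref{eq:sum} that
\[
\sum_{l=1}^nP(x_l)\ge\sum_{j\in I}(\beta_j-1)\ge\Lambda-Cr\log n .
\]

The $j$th term of \eqref{eq:P} is non-positive outside the $j$th window. So $P\le0$ outside all the windows, and on the $j$th window \eqref{eq:flat} gives
\[
P\le\beta_j(1+2n^{-5})^{2d}\le\beta_j+1.
\]
By (A2), for every $\theta$,
\[
E\big\{e^{P(Y_l)}\mid Y_1,\ldots,Y_{l-1}\big\}\le1+n^A\sum_{j\in I}2\delta_je^{\beta_j+1}\le1+\frac1n .
\]
Hence $E\exp\{\sum_lP(Y_l)\}\le e$, and the Chernoff bound completes the proof.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:low}.}
If the hull contains $g(x)$, at least one of the $T$ data sets satisfies $\mathcal A(P)$, with $P$ as in Lemma \ref{lem:low}. The lemma bounds the probability for each data set, conditionally on the earlier ones.\hfill$\square$

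\bigskip
\noindent{\it Proof of Lemma \ref{lem:up}.}
We match $d+1$ selected observations closely, which gives a small surplus in \eqref{eq:half}. The surplus pays for a discretisation of the set of polynomials, and this allows the other observations to be treated by a union bound.

For $A$ large, with high probability (A1) holds and
\begin{equation}\label{eq:dens}
f\ge n^{-A}\ \text{ on }[x_j-n^{-A},x_j+n^{-A}]\ \text{ for every }j.
\end{equation}
Indeed, (A1) follows from the bound on $f$ and the moment condition. The set $\{f\ge n^{-A}\}$ is an interval. Its complement has probability at most $2n^{-A/2}+\Pr(|x_1|>n^{A/2})$, and the points within $n^{-A}$ of its ends have probability $O(n^{-A})$. This gives \eqref{eq:dens}.

\smallskip
\noindent{\it Step 1: an interpolation inequality.}
For distinct $y_0,\ldots,y_d$, put
\[
W(t)=\prod_{i=1}^d\frac{t-y_i}{y_0-y_i},\qquad \sigma_0=1,\qquad\sigma_i=\frac1{|W'(y_i)|}\quad(1\le i\le d).
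\]
Call $y=(y_0,\ldots,y_d)$ a \emph{frame} if its entries satisfy the bounds in (A1) and \eqref{eq:dens}, and all $\sigma_i\le n^A$. A frame also has $\sigma_i\ge n^{-2Ad}$. For a frame, define
\[
F=\{t:|W(t)|\le2,\ |t-y_0|\le2n^A\},\qquad U_i=[y_i-\rho_i,y_i+\rho_i],
\]
where $\rho_i=n^{-2A-2}\sigma_i\le n^{-A-2}$.

Let $L_i(t)=W(t)/\{W'(y_i)(t-y_i)\}$, $1\le i\le d$, be the Lagrange polynomials of $y_1,\ldots,y_d$. If $|t-y_i|\le n^{-A-2}$, then $|L_i(t)|\le(1+n^{-2})^d\le2$. Hence $|W|\le2$ on $U_i$. The same product bound gives $|W|\le2$ on $U_0$. Thus all the $U_i$ lie in $F$.

On $F$ we have $|(t-y_i)L_i(t)|\le2\sigma_i$. Together with the bound near $y_i$, this gives $|L_i|\le n^C$ on $F$. The Lagrange polynomials of all $d+1$ nodes are $\tilde L_0=W$ and $\tilde L_i(t)=L_i(t)(t-y_0)/(y_i-y_0)$. For $0\le i\le d$ they therefore satisfy
\[
|\tilde L_i(t)|\le n^C,\qquad|(t-y_i)\tilde L_i(t)|\le n^C\sigma_i\qquad(t\in F),
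\]
and $|\tilde L_i'(y_i)|\le dn^A$. If $\deg P\le r\le2d+1$, Hermite's formula reads
\[
P(t)=\sum_{i=0}^d\Big[P(y_i)\big\{1-2\tilde L_i'(y_i)(t-y_i)\big\}+P'(y_i)(t-y_i)\Big]\tilde L_i(t)^2 .
\]
Consequently
\begin{equation}\label{eq:herm}
\max_F|P|\le n^{C}\max_{0\le i\le d}\max\big\{|P(y_i)|,\ \rho_i|P'(y_i)|\big\}.
\end{equation}

\smallskip
\noindent{\it Step 2: the surplus.}
Let $\mathcal P_y$ be the set of polynomials of degree at most $r$ with $P(y_0)=0$ and $\max_F|P|=1$. We claim that there is $\gamma=n^{-C_1}$, with $C_1$ constant, such that for every frame and every $P\in\mathcal P_y$,
\begin{equation}\label{eq:gain}
\Pr\Big\{\sum_{l=0}^dP(Y_l)\ge\sum_{l=0}^dP(y_l)+\frac\gamma2\Big\}\ge n^{-Cd}\prod_{l=1}^d\sigma_l ,
\end{equation}
where $Y_0,\ldots,Y_d$ are i.i.d.\ from $f$.

By Markov's inequality, $|P'|\le r^2/\rho_k$ and $|P''|\le r^4/\rho_k^2$ on each $U_k$. By \eqref{eq:herm} there is a $k$ with $|P(y_k)|\ge a$ or $\rho_k|P'(y_k)|\ge a$, where $a=n^{-C}$. In the first case $P(y_k)$ and $P(y_0)$ differ by at least $a$. In the second case, moving from $y_k$ by $a\rho_k/r^4$ in the direction of increase raises $P$ by at least $a^2/(2r^4)$. So, for a suitable $C_1$, in both cases there are an index $i$ and a point $t$ in one of the windows $U_0,\ldots,U_d$ with $P(t)\ge P(y_i)+\gamma$.

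Take the targets $t_i=t$, and $t_l=y_l$ for $l\ne i$. If $t_l\in U_k$, require $Y_l$ to lie in $U_k$ and within $\gamma\rho_k/(2nr^2)$ of $t_l$. By \eqref{eq:dens} this has probability at least $n^{-C}\sigma_k$, and it implies $P(Y_l)\ge P(t_l)-\gamma/(2n)$. Now $d+1\le n$, at most one target has changed its window, and every ratio $\sigma_k/\sigma_i$ is at least $n^{-Cd}$. This proves \eqref{eq:gain}.

\smallskip
\noindent{\it Step 3: the other observations.}
Fix a frame $y$. For $z\in\mathbb R^{n-d-1}$ let $S_P(z)=\sum_lP(z_l)$ if all $z_l\in F$, and $S_P(z)=-\infty$ otherwise. Let $Z$ have i.i.d.\ coordinates from $f$. Call $z\in F^{n-d-1}$ \emph{bad for $y$} if, for some $P\in\mathcal P_y$,
\[
\Pr\{S_P(Z)\ge S_P(z)-\gamma/2\}<n^{-C_2r}.
\]

The set $\mathcal P_y$ is the unit sphere of an $r$-dimensional normed space. It has a $\gamma/(4n)$-net with at most $(12n/\gamma)^r$ elements. If $P^*$ is an element of the net nearest to $P$, then $|S_P-S_{P^*}|\le\gamma/4$ on $F^{n-d-1}$. So a bad $z$ satisfies $\Pr\{S_{P^*}(Z)\ge S_{P^*}(z)\}<n^{-C_2r}$ for some $P^*$ in the net. For fixed $P^*$ the left side is a $p$-value. When $z$ is distributed as $Z$, it falls below $n^{-C_2r}$ with probability at most $n^{-C_2r}$. Therefore
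\[
\Pr(Z\text{ is bad for }y)\le(12n/\gamma)^rn^{-C_2r}.
\]

There are at most $n^{d+1}$ ordered choices of $d+1$ indices, and for each choice the other observations are independent of the chosen ones. Take $C_2$ large. Then, with high probability, for no frame formed from the data are the remaining observations bad.

\smallskip
\noindent{\it Step 4: the choice of frame.}
Choose $y_1,\ldots,y_d$ among the observations to maximise $\prod_{i<l}|y_i-y_l|$. Then choose $y_0$ among the rest to maximise $\prod_i|y_0-y_i|$. The first choice gives $|L_i(x_j)|\le1$ for all $i$ and $j$, so $\sigma_i=|L_i(y_0)|\,|y_0-y_i|\le n^A$ and $y$ is a frame. The second gives $|W(x_j)|\le1$, so all the observations lie in $F$.

If $y_i=x_j$ with $i\ge1$, then $|L_i(x_l)|\le n^A\sigma_i$ for $l\ne j$. Taking $Q=L_i$ in \eqref{eq:eps} gives $\varepsilon_j\le n^{A+1}\sigma_i$. By \eqref{eq:sum},
\[
\prod_{i=1}^d\sigma_i\ge n^{-Cd}e^{-\Lambda}.
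\]

The event $\mathcal A(P)$ is unchanged if a constant is added to $P$, or if $P$ is multiplied by a positive number. So we may take any non-constant $P$ to be in $\mathcal P_y$. Apply \eqref{eq:gain} to $d+1$ coordinates of the replicate and Step 3 to the others. By independence, $\Pr\{\mathcal A(P)\mid x\}\ge n^{-Cd}e^{-\Lambda}n^{-C_2r}$.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:up}.}
We use the facet argument of \citet{dfm}. Suppose that (A1) and the conclusion of Lemma \ref{lem:up} hold, and let $q$ be the lower bound in that lemma. Every closed half-space containing $g(x)$ then has probability at least $q$.

For non-constant $P$ the variable $\sum_lP(Y_l)$ has no atoms. So the simulated summaries are almost surely in general position. If $m>r$ and $g(x)$ is not interior to their hull, then some $r$ of them span the boundary of a closed half-space which contains $g(x)$ and none of the other $m-r$. This has probability at most
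\[
2\binom mr(1-q)^{m-r}.
\]
By \eqref{eq:sum} and \eqref{eq:crude}, $\log(1/q)\le Cn^2\log n$. The probability is thus below $e^{-n}$ for $m=\lceil n^5/q\rceil$. Further replicates only enlarge the hull.\hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:diff}.}
For a set $B$ of at least $d$ points let
\[
K_B(y)=\max\Big\{Q(y)^2:\deg Q<d,\ \sum_{t\in B}Q(t)^2\le1\Big\}.
\]
For $y\notin B$, the formula for a rank one update of a determinant gives
\begin{equation}\label{eq:inc}
D(B\cup\{y\})-D(B)=\log\{1+K_B(y)\},
\end{equation}
and the right side decreases as $B$ grows. In particular $e_N$ is concave in $N\ge d$.

Extend the data to an i.i.d.\ sequence, and write $D_N=D(\{x_1,\ldots,x_N\})$ for $d<N\le2n$. Let $\Delta_{N,j}\ge0$ be the decrease in $D_N$ when $x_j$ is deleted. Then
\[
2\Lambda=\sum_j\Delta_{n,j},\qquad E\sum_j\Delta_{N,j}=N(e_N-e_{N-1}).
\]
Put $\omega=\max_{i<j\le2n}\big|\log|x_i-x_j|\big|$. By (A3), $\Pr(\omega>t)\le Cn^2e^{-c_0t}$. The Cauchy--Binet formula gives
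\begin{equation}\label{eq:cb}
e^{D_N}=\sum_{I\subset\{1,\ldots,N\},\ |I|=d}\ \prod_{i<j,\ i,j\in I}(x_i-x_j)^2 .
\end{equation}
Hence $|D_N|\le d^2\omega+d\log N$ and $ED_N^2\le n^C$. Also $\Delta_{N,j}\le Cd(1+\omega)$ by \eqref{eq:crude}. The Efron--Stein inequality \citep[Section 3.1]{blm} now gives
\[
\operatorname{var}D_N\le E\sum_j\Delta_{N,j}^2\le Cd(\log n)N(e_N-e_{N-1})+C .
\]
Let $N=\lfloor\lambda n\rfloor$ with $\lambda$ near $1$. Concavity and the hypothesis give $N(e_N-e_{N-1})=O(\tau_n)$. Therefore $\operatorname{var}D_N=o(\tau_n^2)$.

If $\lambda<1$, the monotonicity in \eqref{eq:inc} gives $\sum_{N<j\le n}\Delta_{n,j}\le D_n-D_N$. Conditioning on the unordered sample $\{x_1,\ldots,x_n\}$, we get
\[
\frac{2\Lambda}{\tau_n}\le\frac n{n-N}\,E\Big(\frac{D_n-D_N}{\tau_n}\ \Big|\ \{x_1,\ldots,x_n\}\Big).
\]
The right side converges in $L^2$ to $\Psi(\lambda)/(\lambda-1)$. Letting $\lambda\uparrow1$ shows that $E\{2\Lambda/\tau_n-\Psi'(1)\}^+\to0$.

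If $\lambda>1$, concavity gives $E(2\Lambda)\ge n(e_N-e_n)/(N-n)$. Letting $\lambda\downarrow1$ shows that $\liminf E(2\Lambda/\tau_n)\ge\Psi'(1)$. The two statements together give convergence in $L^1$.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorems \ref{thm:normal} and \ref{thm:power}(a).}
By affine invariance, take the normal density to be standard, and take the translation in the definition of the tail index to be zero. Put $\eta=2\log(n/d)$ in the normal case and $\eta=\alpha$ in the other. Let $\tau_n=d^2/\eta$. Then $\tau_n\sim2t_n$ and $\tau_n/(d\log n)\to\infty$. We verify the hypothesis of Lemma \ref{lem:diff} with $\Psi(\lambda)=\log\lambda$.

Fix $\lambda_1,\lambda_2\in[1/2,2]$ and $u>\log(\lambda_1/\lambda_2)$, and let $N_i=\lfloor\lambda_in\rfloor$. As $\lambda_1$ and $\lambda_2$ can be exchanged, it is enough to show that $e_{N_1}-e_{N_2}\le\{u+o(1)\}\tau_n$. Set $s=e^{u/\eta}$ and $f_s(y)=f(y/s)/s$. Let $B_1$ be a sample of size $N_1$ from $f$, and $B_2$ a sample of size $N_2$ from $f_s$. By \eqref{eq:cb}, $ED(B_2)=e_{N_2}+d(d-1)u/\eta$. So we need
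\begin{equation}\label{eq:goal}
ED(B_1)\le ED(B_2)+o(\tau_n).
\end{equation}

Define intervals $J\subset J'$ as follows.
\begin{itemize}
\item In the normal case, $J=[-b,b]$ with $b^2=\eta-\sqrt\eta$, and $J'=\{y:y^2\le\eta+\sqrt\eta\}$.
\item In the power tail case, $J'$ is the support of $f$, and $J=J'\cap[-b,b]$ with $b=(n/d)^{1/(2\alpha)}$.
\end{itemize}
In both cases $f_s/f\to e^u$ uniformly on $J'\setminus J$.

Choose $a_1>\lambda_1$ and $a_2<\lambda_2$ with $a_1<a_2e^u$. Poisson processes $\Pi_1$ and $\Pi_2$ with intensities $a_1nf$ and $a_2nf_s$ can then be coupled so that $\Pi_1\cap(J'\setminus J)\subset\Pi_2$. The samples can be coupled to them so that $B_1\subset\Pi_1$ and $\Pi_2\subset B_2$, outside an event of probability at most $e^{-c_0n}$. It remains to bound the effect of the points of $B_1$ which are in $J$ or outside $J'$.

Let $M=a_2n|J|\min_Jf_s/d$. In the normal case $M\ge c_0e^{\sqrt\eta/2}$, and in the power tail case $M\ge c_0(n/d)^{1/2}$. In both, $M^{-1/4}=o(1/\eta)$. Cut $J$ into $k=\lceil d\sqrt M\rceil$ equal cells. The cells are independently free of points of $\Pi_2$, each with probability at most $e^{-\sqrt M/2}$. So the probability that $d$ or more are empty is at most $(ek/d)^de^{-d\sqrt M/2}\le e^{-d}$.

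Suppose that neither exceptional event occurs. Let $\deg Q<d$ and $\sum_{t\in B_2}Q(t)^2\le1$. The set $\{|Q|>1\}$ is a union of at most $d$ intervals containing no point of $B_2$. Within $J$ it is covered by the empty cells and $2d$ others, so its relative measure is at most $3/\sqrt M$. The Remez inequality gives
\[
\max_JK_{B_2}\le\exp(CdM^{-1/4}).
\]
In the normal case, Chebyshev's inequality then gives $K_{B_2}(y)\le(C|y|/b)^{2d}$ outside $J'$. For any $B$, the matrix $K_B(y)\sum_{t\in B}v(t)v(t)^T-v(y)v(y)^T$ is positive semi-definite. Using this for the points in $J$, and \eqref{eq:inc} for those outside $J'$, we obtain
\begin{align*}
D(B_1)\le D(B_1\cup B_2)\le D(B_2)&+d\log\big\{1+2n\exp(CdM^{-1/4})\big\}\\
&+Cd\sum_{y\in B_1\setminus J'}\frac{|y|}{b} .
\end{align*}
The second term on the right is $O(d\log n+d^2M^{-1/4})=o(\tau_n)$. The last term is zero in the power tail case. In the normal case its expectation is at most
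\[
Cdne^{-(\eta+\sqrt\eta)/2}=Cd^2e^{-\sqrt\eta/2}=o(\tau_n).
\]
Finally, the exceptional events have probability $O(e^{-c_0d})$, while $d/\log n\to\infty$ and $ED(B_i)^2\le n^C$. They contribute $o(1)$ to the expectations. This proves \eqref{eq:goal}.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:power}(b).}
A common affine map of all the data does not affect feasibility. So take $f(y)=\alpha y^{-1-\alpha}$ on $[1,\infty)$. Let $N=\lceil r^{2\alpha+4}\rceil$. If $n\le N^2$, part (a) applies, so assume $n>N^2$. Fix an integer $p>\alpha/2$, and in this proof use $d=\lfloor r/2\rfloor-p$.

Divide the observed and simulated data by the $(N+1)$th largest observation $u$. The $N$ largest observations, labelled $x_1,\ldots,x_N$ in random order, are now an i.i.d.\ sample from $f$, and the others lie in $(0,1]$. With high probability the following hold.
\begin{itemize}
\item $nu^{-\alpha}\le2N$. So a rescaled simulated observation has density at most $CN/n$ on $[1/2,\infty)$.
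\item $\sum_{l>N}x_l^{2p}\le N^2$, because on the previous event its conditional mean given $u$ is $O(N)$. Also $\max_lx_l\le N^{2/\alpha}$.
\item For each integer $1\le k<8r^2$, the interval $[k,k+1]$ contains at least two of $x_1,\ldots,x_N$. Indeed, the expected number is at least $c_0r^2$.
\end{itemize}

Define $Q_j$ and $\varepsilon_j$ by \eqref{eq:eps} from $x_1,\ldots,x_N$ alone. Every point of $[0,8r^2]$ is within distance $2$ of a point of this interval where $|Q_j|\le\varepsilon_j$. Markov's inequality therefore gives $|Q_j|\le2\varepsilon_j$ on the whole interval. Put $\tilde Q_j(y)=(y/x_j)^pQ_j(y)$. For a large constant $A$,
\[
\sum_{l\le n,\ l\ne j}\tilde Q_j(x_l)^2(x_l-x_j)^2\le N^{2A}\varepsilon_j^2,
\]
and with high probability $x_1,\ldots,x_N$ satisfy (A1) with $N$ in place of $n$.

Define $\beta_j$, $\delta_j$ and $P$ as in the proof of Lemma \ref{lem:low}, with $N$ and $\tilde Q_j$ in place of $n$ and $Q_j$. Then $\deg P\le r$, and the last display replaces \eqref{eq:leak}. Hence $\sum_{l\le n}P(x_l)\ge\Lambda'-Cr\log N$, where $\Lambda'$ is the value of $\Lambda$ for $x_1,\ldots,x_N$. On the $j$th window the factor $(y/x_j)^{2p}$ is at most $(1+N^{-5})^{2p}$, so we still have $P\le\beta_j+1$ there. Thus
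\[
Ee^{P(Y_l)}\le1+\frac{CN}{n}\sum_{j\in I}2\delta_je^{\beta_j+1}\le1+\frac1n .
\]
The conditional probability of feasibility is therefore at most $m\exp(-\Lambda'+Cr\log r)$. The proof of part (a), applied with sample size $N$, gives $\Lambda'/r^2\to1/(8\alpha)$ in probability.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:unif}.}
Take the interval to be $[0,1]$. Let $N=\lfloor\lambda n\rfloor$ with $\lambda>c$, and let $V_1<\cdots<V_N$ be the order statistics of a sample. Put $D_N^0=D(\{1/N,\ldots,N/N\})$. By \eqref{eq:cb}, each of $D_N$ and $D_N^0$ is within $N\log2$ of the logarithm of its largest term.

Since $V_j-V_i$ has a beta distribution with parameters $j-i$ and $N+1-j+i$,
\[
E\log(V_j-V_i)=\log\frac{j-i}N+O\Big(\frac1{j-i}\Big).
\]
Also $\sum_{i<j}(j-i)^{-1}=O(N\log N)$. Using the index set of the largest term for $D_N^0$, we get $e_N\ge D_N^0-O(N\log N)$. Conversely, $R=\max_i|NV_i-i|$ has mean $O(\sqrt N)$, and
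\[
\log(V_j-V_i)\le\log\frac{j-i}N+\frac{2R}{j-i}.
\]
So $e_N\le D_N^0+O(N^{3/2}\log N)$.

The monic orthogonal polynomial of degree $k$ for the counting measure on $\{1/N,\ldots,N/N\}$ has squared norm
\[
\frac{(k!)^4}{(2k)!\,(2k+1)!}\,N\prod_{i=1}^k\Big(1-\frac{i^2}{N^2}\Big)
\]
\citep[Section 2.8]{szego}, and $\exp(D_N^0)$ is the product of these norms over $0\le k<d$. It follows that
\[
\frac{e_{\lfloor\lambda n\rfloor}-e_n}{n^2}\longrightarrow\Psi(\lambda)=\int_0^c(c-t)\log\frac{1-t^2/\lambda^2}{1-t^2}\,dt .
\]
Finally,
\[
\Psi'(1)=\int_0^c\frac{2t^2(c-t)}{1-t^2}\,dt=(1+c)\log(1+c)+(1-c)\log(1-c)-c^2,
\]
and Lemma \ref{lem:diff} with $\tau_n=n^2$ completes the proof.\hfill$\square$

\end{document}
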